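\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{\bf A short proof of posterior convergence for q-Hermite likelihood expansions in Bayesian inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Sampling a posterior becomes cheap once the likelihood is replaced by a polynomial. For a q-Gaussian prior and a truncated q-Hermite expansion, Deng and Yang bounded the Kullback-Leibler error of the posterior by the mean square error of the likelihood. We derive their bound in a few lines from $\log t\le t-1$. The argument gives a smaller constant and yields convergence at every noise level. It also treats the truncation of the prior, alone or together with that of the likelihood. Their statement presupposes a non-negative polynomial. An example shows that this can fail at infinitely many orders, and our proof covers those orders too by using the positive part.

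\noindent\textbf{Key words:} Bayesian inversion; q-Gaussian prior; spectral likelihood expansion; Kullback-Leibler divergence

\noindent\textbf{MSC 2010:} 65R32, 62F15
\end{abstract}

\section{Introduction}
The Bayesian solution of an inverse problem \cite{stuart} combines a prior $\mu$ for the unknown $x$ with the likelihood $f(y|x)$ of the data $y$ to form the posterior
\begin{align}\label{bayes}
\mu^y(dx)=\frac{f(y|x)\,\mu(dx)}{\int f(y|x)\,\mu(dx)}.
\end{align}
To use this formula one has to choose $\mu$ and to evaluate $f(y|x)$ many times. Both are often approximated, and one then needs to know how far the posterior has moved.

The q-Gaussian laws arose in the work of Bo\.zejko and Speicher on non-commutative probability \cite{bs,bks}. For $-1<q<1$ they have compact support, which suits bounded physical parameters. Szab{\l}owski \cite{szablowski} expanded their densities in a Chebyshev series and estimated its remainder. Deng and Yang \cite{dy} proposed them as priors for inverse problems.

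The cost of the likelihood is usually reduced by a surrogate. For polynomial surrogates of the forward map, Marzouk and Xiu \cite{mx} proved convergence of the posterior in Kullback-Leibler (KL) divergence, and doubled rates were obtained in \cite{bpl,bos}. Sprungk \cite{sprungk} gave general stability bounds in terms of the log-likelihood and the prior. Nagel and Sudret \cite{ns} expanded the likelihood itself in polynomials orthogonal for the prior, and noted that the constant coefficient is the normalizing constant in \eqref{bayes}. Such an expansion may change sign, so bounds in terms of the forward map or the log-likelihood do not apply to it directly.

The main result of \cite{dy}, Theorem 5.2 there, bounds the KL error of this method by the mean square error of the q-Hermite expansion, under a condition on the noise level. Its proof, the only one we know of, symmetrizes the divergence and splits it into two integrals. It discards one by a sign argument and estimates the other by arguing that the polynomial may be taken to be at least $1$. This last step is not valid in general, as Section 6 shows.

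We need none of these steps. If the divergence is not symmetrized, the only function that appears in a denominator is the \emph{exact} likelihood, whose lower bound is immediate. The tool is classical. It is the comparison of the KL and $\chi^2$ divergences (\cite{gs}, \cite[Lemma 2.7]{tsybakov}), and Zeevi and Meir \cite{zm} used the resulting $L^2$ bound for densities bounded from below. We prove it in a form that absorbs the normalizing constants. Our contribution is the observation that this one inequality gives all three posterior convergence results of \cite{dy}, with stronger conclusions. No result of \cite{dy} is used.

The plan is as follows. Sections 2, 3 and 4 describe the prior, the likelihood and the polynomial expansion. Section 5 proves the convergence results, which are numbered as in \cite{dy}. Section 6 contains the example.

\section{Preliminaries}
Fix $-1<q<1$. The q-Gaussian probability density \cite{bks} vanishes for $|t|>2/\sqrt{1-q}$. At $t=2\cos\theta/\sqrt{1-q}$, $0\le\theta\le\pi$, it equals
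\begin{align}\label{density}
\frac{\sqrt{1-q}}{\pi}\,S(\theta)\sin\theta,\qquad
S(\theta):=\prod_{j\ge1}(1-q^j)\,|1-q^je^{2i\theta}|^2 .
\end{align}
Its monic orthogonal polynomials are the q-Hermite polynomials, given by $H_0=1$, $H_1(t)=t$ and
\[
H_{k+1}(t)=tH_k(t)-\frac{1-q^k}{1-q}H_{k-1}(t),\qquad k\ge1.
\]
The prior $\mu_q$ on $\mathbb{R}^m$ is a product of $m$ such laws, each of which may be shifted and rescaled. We write $\|\cdot\|$ for the norm of $L^2(\mu_q)$ and $\|\cdot\|_2$ for the Euclidean norm.

The main theorem uses only that $\mu_q$ is a probability measure on a compact box $K$. The rest of this section is needed for Theorem \ref{prior} and Corollary \ref{joint}.

For $J\ge2$, the truncated prior $\mu_q^J$ is obtained by replacing $S$, in each coordinate, by
\begin{align}\label{SJ}
S_J(\theta):=\sum_{k=1}^{J-1}(-1)^{k-1}q^{k(k-1)/2}\,\frac{\sin((2k-1)\theta)}{\sin\theta}.
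\end{align}
By \eqref{density}, $S\ge b_q:=\prod_{j\ge1}(1-|q|^j)^3>0$. Hence $\mu_q^J=w_J\mu_q$ with $w_J(x)=\prod_{l=1}^mS_J(\theta_l)/S(\theta_l)$, where $\theta_l$ is the angle belonging to $x_l$. The next lemma is a relative form of the remainder estimate in \cite{szablowski}.

\begin{lemma}\label{trunc}
For fixed $q$ and $m$, we have $\varepsilon_J:=\sup_K|w_J-1|=O(J|q|^{J(J-1)/2})$. In particular, $\varepsilon_J\to0$ as $J\to\infty$.
\end{lemma}
\begin{proof}
Jacobi's triple product identity \cite[Theorem 10.4.1]{aar}, with the terms of index $k$ and $1-k$ paired, states that for $z\ne0$
\[
(1-z)\prod_{j\ge1}(1-q^j)(1-q^jz)(1-q^j/z)=\sum_{k\ge1}(-1)^{k-1}q^{k(k-1)/2}(z^{1-k}-z^k).
\]
Put $z=e^{2i\theta}$ with $0<\theta<\pi$ and divide by $1-z$. The left side becomes $S(\theta)$. On the right,
\[
\frac{z^{1-k}-z^k}{1-z}=\sum_{|l|<k}z^l=\frac{\sin((2k-1)\theta)}{\sin\theta}
\]
has modulus at most $2k-1$. Therefore
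\[
\Big|\frac{S_J}{S}-1\Big|\le\frac1{b_q}\sum_{k\ge J}(2k-1)|q|^{k(k-1)/2}\le\frac{2J|q|^{J(J-1)/2}}{b_q(1-|q|)^2}=:\rho_J,
\]
and by continuity this holds at $\theta=0,\pi$ as well. Multiplying over the coordinates gives $\varepsilon_J\le(1+\rho_J)^m-1$.
\end{proof}

\section{Bayesian inversion with a q-Gaussian prior}
The data are $y=\varphi(x)+\eta$, where $\varphi:\mathbb{R}^m\to\mathbb{R}^n$ is measurable and $\eta\sim N(0,\delta^2I)$. We fix $y$ and write the likelihood as
\[
f(x):=f(y|x)=(2\pi\delta^2)^{-n/2}e^{-\Psi(x,y)},\qquad
\Psi(x,y):=\frac{\|\varphi(x)-y\|_2^2}{2\delta^2}.
\]
The posterior is $\mu^y=f\mu_q/\gamma$, where $\gamma:=\int f\,d\mu_q$. Throughout we assume the following.

\begin{assumption}\label{ass}
The number $L\ge0$ satisfies $\Psi(x,y)\le L$ for $\mu_q$-almost every $x$.
\end{assumption}

Such an $L$ exists whenever $\varphi$ is bounded on $K$. This covers the setting of \cite{dy}, where $\|\varphi(x)\|_2\le\exp(\epsilon\|x\|_2^2+M(\epsilon))$ for every $\epsilon>0$. The constant $L(r)$ used there bounds $\Psi$ on the set $\max\{\|x\|_2,\|y\|_2\}<r$, with $r$ large enough to accommodate $K$ and the data. So $L=L(r)$ is an admissible choice.

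Assumption \ref{ass} gives
\begin{align}\label{lower}
c\le f\le ce^L\quad\mu_q\text{-a.e.},\qquad \gamma\ge c,\qquad\text{where } c:=(2\pi\delta^2)^{-n/2}e^{-L}.
\end{align}

\section{Polynomial chaos expansion of the likelihood}
Expand $f$ in the orthogonal products $H_{\alpha_1}\cdots H_{\alpha_m}$ of the standardized coordinates, and keep the terms with $\alpha_1+\dots+\alpha_m\le N$. We call the result $f_N$; in \cite{dy} it is written $f_{\Lambda_N}(y|\cdot)$. It is the orthogonal projection of $f$ onto the polynomials of total degree at most $N$. Consequently
\begin{align}\label{proj}
\int f_N\,d\mu_q=\gamma,\qquad \|f-f_N\|\to0\quad(N\to\infty).
\end{align}
The first relation says that $f-f_N$ is orthogonal to $1$. The second holds because $f$ is bounded and, by the Weierstrass theorem on $K$, polynomials are dense in $L^2(\mu_q)$.

As is customary in density estimation, we pass to the positive part $f_N^+:=\max\{f_N,0\}$. Since $f_N^+\ge f_N$ and $f\ge0$,
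\begin{align}\label{plus}
\int f_N^+\,d\mu_q\ge\gamma,\qquad |f_N^+-f|\le|f_N-f|.
\end{align}
The approximate posteriors are the probability measures
\begin{align}\label{post}
\tilde\mu_N^y:=\frac{f_N^+\mu_q}{\int f_N^+\,d\mu_q},\qquad
\tilde\mu_{NJ}^y:=\frac{f_N^+\mu_q^J}{\int f_N^+\,d\mu_q^J}\quad(\text{for }\varepsilon_J<1).
\end{align}

\begin{remark}
In \cite{dy} these measures are written with $f_N$ in place of $f_N^+$. If $f_N\ge0$ almost everywhere, the two definitions agree. If not, $f_N\mu_q$ takes both signs and the KL divergences in \cite{dy} are undefined. Thus \eqref{post} includes every case in which those divergences have a meaning.
\end{remark}

\section{Convergence analysis}
For probability measures $\nu,\nu'$ with densities $p,p'$ relative to a measure $\lambda$, set
\[
D_{KL}(\nu\|\nu'):=\int p\log\frac p{p'}\,d\lambda,\qquad
D_{\rm Hell}^2(\nu,\nu'):=\frac12\int(\sqrt p-\sqrt{p'})^2\,d\lambda,
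\]
and $D_{\rm TV}(\nu,\nu'):=\sup_A|\nu(A)-\nu'(A)|$. Here $0\log0=0$, and $D_{KL}(\nu\|\nu')=\infty$ unless $\nu\ll\nu'$.

\begin{lemma}\label{key}
Let $g\ge0$ and $h>0$ have $\lambda$-integrals $Z_g,Z_h\in(0,\infty)$. Then
\[
D:=D_{KL}\Big(\frac{g\lambda}{Z_g}\,\Big\|\,\frac{h\lambda}{Z_h}\Big)\le\frac1{Z_g}\int\frac{(g-h)^2}{h}\,d\lambda.
\]
\end{lemma}
\begin{proof}
Applying $\log t\le t-1$ to both logarithms, we get
\begin{align*}
Z_gD&=\int g\log\frac gh\,d\lambda+Z_g\log\frac{Z_h}{Z_g}\\
&\le\int\Big(\frac{g^2}h-g\Big)d\lambda+\int(h-g)\,d\lambda=\int\frac{(g-h)^2}h\,d\lambda.\qedhere
\end{align*}
\end{proof}

The main theorem follows at once.

\begin{thm}\label{main}
For every $\delta>0$ and every $N\ge0$,
\begin{align}\label{mainbound}
D_{KL}(\tilde\mu_N^y\|\mu^y)\le c^{-2}\|f-f_N\|^2,
\end{align}
and the right side tends to $0$ as $N\to\infty$. If moreover $\delta\le e^{-L/n}/\sqrt{2\pi}$, then
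\begin{align}\label{dybound}
D_{KL}(\tilde\mu_N^y\|\mu^y)\le\|f-f_N\|^2\le(2\pi)^{n/2}e^L\,\mathbb{E}^{\mu_q}\big((f-f_N)^2\big).
\end{align}
\end{thm}
\begin{proof}
Take $\lambda=\mu_q$, $g=f_N^+$ and $h=f$ in Lemma \ref{key}. By \eqref{plus} and \eqref{lower},
\[
D_{KL}(\tilde\mu_N^y\|\mu^y)\le\frac1\gamma\int\frac{(f_N-f)^2}{f}\,d\mu_q\le\frac{\|f-f_N\|^2}{c^2},
\]
which tends to $0$ by \eqref{proj}. The condition on $\delta$ says exactly that $c\ge1$, and this gives \eqref{dybound}.
\end{proof}

\begin{remark}
With $L=L(r)$, the outer inequality in \eqref{dybound} is Theorem 5.2 of \cite{dy}. The condition on $\delta$ is restrictive there, because $L(r)$ depends on $\delta$. Indeed, letting $y$ range over $\|y\|_2<r$ shows that $L(r)\ge r^2/(2\delta^2)$. With $u=r^2/(n\delta^2)$, the condition then implies $2\pi r^2/n\le ue^{-u}\le1/e$. So no $\delta$ satisfies it unless $n\ge2\pi er^2$. Estimate \eqref{mainbound} has no such restriction.
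\end{remark}

The same lemma handles the truncated prior, uniformly in $N$.

\begin{thm}\label{prior}
If $\varepsilon_J<1$, then for every $N\ge0$
\[
D_{KL}(\tilde\mu_{NJ}^y\|\tilde\mu_N^y)\le\frac{\varepsilon_J^2}{1-\varepsilon_J}.
\]
The right side tends to $0$ as $J\to\infty$.
\end{thm}
\begin{proof}
Take $\lambda=\tilde\mu_N^y$, $g=w_J$ and $h=1$ in Lemma \ref{key}. Then $Z_g\ge1-\varepsilon_J$ and $|g-h|\le\varepsilon_J$. The limit follows from Lemma \ref{trunc}.
\end{proof}

For the two truncations together, \cite{dy} states convergence in the total variation and Hellinger metrics. We obtain it in KL divergence as well.

\begin{corollary}\label{joint}
If $\varepsilon_J\le1/2$, then
\[
D_{KL}(\tilde\mu_{NJ}^y\|\mu^y)\le9c^{-2}\|f-f_N\|^2+4\varepsilon_J^2.
\]
Hence, as $N,J\to\infty$, the measures $\tilde\mu_{NJ}^y$ converge to $\mu^y$ in $D_{KL}$, $D_{\rm Hell}$ and $D_{\rm TV}$.
\end{corollary}
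\begin{proof}
Take $\lambda=\mu_q$, $g=w_Jf_N^+$ and $h=f$ in Lemma \ref{key}. By \eqref{plus}, $Z_g\ge\gamma/2$ and $|g-f|\le\frac32|f_N-f|+\varepsilon_Jf$. Thus
\[
\frac{(g-f)^2}{f}\le\frac{9}{2c}(f_N-f)^2+2\varepsilon_J^2f.
\]
Integrate, multiply by $2/\gamma$, and use $\gamma\ge c$. The last assertion follows from \eqref{proj}, Lemma \ref{trunc} and the standard inequalities $D_{\rm TV}^2\le2D_{\rm Hell}^2\le D_{KL}$, valid for any two probability measures \cite{gs}.
\end{proof}

\section{A 1D example}
The proofs are now complete. This section shows that the hypotheses of \cite{dy} do not make $f_N$ non-negative, even for large $N$, so that a convention such as \eqref{post} is necessary.

Let $m=1$ and $q=0$, with no shift or rescaling. For $x=2\cos\theta$ we have $\mu_0(dx)=\frac2\pi\sin^2\theta\,d\theta$. The polynomials $H_k(x)=\sin((k+1)\theta)/\sin\theta$ are orthonormal, and $H_k(2)=k+1$. Choose
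\[
n=500,\qquad y=0,\qquad\delta=\tfrac13,\qquad\varphi(x)=\delta\sqrt{2\log9}\;\mathbf{1}_{\{x\ge0\}}\,v,
\]
where $v\in\mathbb{R}^n$ is a unit vector. Since $\|\varphi(x)\|_2<1$, the growth condition holds and we may take $r=3$ and $L(r)=72$. The condition on $\delta$ holds too, because $\sqrt{2\pi}/3<0.84<1-72/500\le e^{-72/500}$.

The likelihood is $f=A(1+8s)$, with a constant $A>0$ and $s=\mathbf{1}_{\{x<0\}}$. The coefficients of $s$ in the basis $(H_k)$ are $a_0=1/2$ and, for $k\ge1$,
\[
a_k=\frac1\pi\int_{\pi/2}^{\pi}\big(\cos k\theta-\cos(k+2)\theta\big)\,d\theta
=-\frac{\sin(k\pi/2)}{\pi}\Big(\frac1k+\frac1{k+2}\Big).
\]
For $N=4l+1$, the partial sum $s_N=\sum_{k\le N}a_kH_k$ therefore satisfies
\[
s_N(2)=\frac12-\frac2\pi\sum_{j=0}^{2l}(-1)^j\Big(1+\frac1{(2j+1)(2j+3)}\Big)\le\frac12-\frac2\pi<-\frac18.
\]
Here we used that an alternating sum of decreasing positive terms is non-negative. Hence $f_N(2)=A(1+8s_N(2))<0$. By continuity, $f_N<0$ on a set of positive prior measure for every $N\equiv1\pmod4$. This lasting oscillation away from the jump is an instance of the Pinsky phenomenon \cite{pinsky}.

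For these $N$, the measure $f_N\mu_0/\gamma$ is not a probability measure. Moreover, $\tilde\mu_N^y$ vanishes on a set of positive $\mu^y$-measure, so $D_{KL}(\mu^y\|\tilde\mu_N^y)=\infty$. The symmetrized divergence is thus infinite, while Theorem \ref{main} still applies.

\section*{Conclusions}
The convergence theorem of Deng and Yang follows from $\log t\le t-1$, the lower bound on the exact likelihood, and the two properties \eqref{proj} of the projection. It needs no lower bound on the polynomial, and convergence holds at every noise level. The same inequality shows that the KL error with a truncated prior is at most a constant times the sum of the squares of the two truncation errors.

\end{document}
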